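\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\spn}{\operatorname{span}}

\title{An Elementary Proof of Semiparametric Efficiency for\\ Entropic Optimal Transport under a Density Ratio Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much machinery is needed to show that pooling two samples estimates an entropic optimal transport (EOT) cost efficiently? Ma, Zhuang and Liu (2026) found the efficiency bound under an exponential density ratio model and proved that the pooled empirical-likelihood estimator attains it. Their argument uses smoothness bounds for transport potentials, Donsker classes, the functional delta method, and Le Cam's third lemma. We prove the same statements, under the same assumptions, with none of these tools. One explicit coupling linearizes the cost with a quadratic remainder. An exact identity for the fitted marginals then removes the estimated tilt from the linear term. The resulting expansion holds for random and nonrandom input alike, so asymptotic normality, regularity, bootstrap consistency, and the local bias formula follow from a single subtraction. The only transport result we import is the classical description of the dual potentials, which is needed to state the theorem.
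\end{abstract}

\section{Introduction}
Entropic optimal transport (EOT) assigns a cost $\Psi(F_0,F_1)$ to a pair of distributions. Suppose the pair obeys a density ratio model (DRM), so that $r=dF_1/dF_0=\exp(\theta_0^\top Q)$ for a known basis $Q$. A sample from either distribution then carries information about both. \citet{ma2026} measured this information. With limiting sampling fractions $\rho_0,\rho_1$ and $\omega=\rho_0+\rho_1r$, the nonparametric (NP) and DRM efficiency bounds differ by
\[
V_{\rm NP}-V_{\rm DRM}=\frac{\rho_0}{\rho_1}E_1(e^2/\omega),
\]
where $e$ is the residual of a contrast of the dual potentials after weighted regression on $Q$. They also proved that their pooled estimator, DRM-EOT, is regular and attains $V_{\rm DRM}$. These two statements, their Theorems 1 and 2, form the main result that we reprove.

There are two difficulties. The cost must be linearized at marginals that are both fitted from the pooled data, and the error in the fitted tilt must be accounted for. We meet each with one formula.

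For the first, let $k$ be the density of the optimal coupling of $(F_0,F_1)$. Against a nearby pair $(\mu,\nu)$, the function $k$ has row error $a_0(x)$, column error $a_1(y)$, and mass error $m$. The corrected function
\[
k(x,y)-a_0(x)-a_1(y)+m
\]
is the density of a coupling of $\mu$ and $\nu$. Its cost meets the weak-duality lower bound up to second order. We therefore never need to study the optimal coupling or the potentials of the fitted pair in proving the main result.

For the second, let $P_{jn}$ be the empirical measures and $\rho_{jn}$ the actual sampling fractions. A single signed measure $D$ describes the whole effect of pooling:
\[
\widehat F_0=P_{0n}-\rho_{1n}D,\qquad \widehat F_1=P_{1n}+\rho_{0n}D,\qquad \int Q\,dD=0 .
\]
Thus $D$ sees only the residual $e$, and $\int e\,dD$ is insensitive to the tilt at first order. A root-$n$ rate for the fitted tilt is all that we need to know about it.

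The argument gives regularity along every DRM sequence within $O(n^{-1/2})$ of the truth in total variation, whether contiguous or not. It also recovers the inference theorem and the local misspecification formula of \citet{ma2026}.

\section{Related Work}
\paragraph{Linearizing the EOT cost.}
Central limit theorems for empirical EOT are given by \citet{mena2019}, \citet{delbarrio2023}, and \citet{goldfeld2024}, using the smoothness of the potentials. The proof in \citet{ma2026}, the only earlier proof of the DRM result that we know, imports Hadamard differentiability from the last of these. The work closest to our Lemma~\ref{lem:cost} is \citet{rigollet2025}. They avoid empirical-process suprema and bound the same duality gap by squared marginal errors, using uniform bounds on the empirical potentials and strong concavity of the dual. \citet{gonzalez2023} obtain limit laws for bounded costs by linearizing the empirical potentials. Both papers treat the empirical measures of independent samples. Lemma~\ref{lem:cost} is a primal counterpart of the Rigollet--Stromme bound. It involves only the population potentials, and it applies however the two estimated marginals depend on each other.

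\paragraph{Marginal corrections and kernel norms.}
Adjusting the rows and columns of a table to match given margins goes back to \citet{deming1940}. In transport, \citet{altschuler2017} repair marginals by rounding, and \citet{eckstein2022} prove stability with a different explicit competitor. Our seminorm is a weighted Gaussian maximum mean discrepancy in its Fourier form \citep{sriperumbudur2010}. Kernel norms were used for EOT rates by \citet{genevay2019}.

\paragraph{Density ratios and differentiable estimators.}
The DRM likelihood is that of \citet{qin1998}. Efficiency in this and related biased-sampling models is studied by \citet{breslow2000} and \citet{gilbert2000}. The insensitivity of the residual to the tilt is orthogonality in the sense of \citet{neyman1959}. Treating an estimator as a differentiable functional that returns the truth on the model is a classical device \citep{kallianpur1955,gill1989}. So is obtaining the bootstrap by subtracting two expansions \citep[Chapter 23]{vandervaart1998}.

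\section{Pooled EOT Estimation}
\subsection{Model and transport target}
The data are independent i.i.d.\ samples $X_1,\dots,X_{n_0}\sim F_0$ and $Y_1,\dots,Y_{n_1}\sim F_1$ on $K\subset\mathbb R^d$, with empirical measures $P_{0n},P_{1n}$. Put $n=n_0+n_1$ and $\rho_{jn}=n_j/n$ for $j=0,1$. For a measure $\sigma$ we write $\sigma f=\int f\,d\sigma$, and $f\sigma$ is the measure with density $f$ relative to $\sigma$. Also $E_jf=F_jf$.

Fix a basis $Q=(1,q^\top)^\top$ with $q:K\to\mathbb R^p$, and let $r_\theta=\exp(\theta^\top Q)$ for $\theta\in\mathbb R^{p+1}$. A \emph{DRM pair} is a pair $(G_0,G_1)$ of probability measures on $K$ with $G_1=r_\theta G_0$ for some $\theta$. The conditions below are those of \citet{ma2026}.

\begin{assumption}\label{ass}
The set $K=\operatorname{supp}F_0$ is compact and $q$ is continuous. The fractions satisfy $\rho_{jn}\to\rho_j\in(0,1)$, at any rate. The true pair satisfies $F_1=rF_0$ with $r=r_{\theta_0}$. With $\omega=\rho_0+\rho_1r$, the matrix $M=E_1(QQ^\top/\omega)$ is positive definite.
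\end{assumption}

For $c(x,y)=\|x-y\|^2/2$ and fixed $\varepsilon>0$, the EOT cost is
\[
\Psi(\mu,\nu)=\inf_{\pi}\Big\{\int c\,d\pi+\varepsilon\operatorname{KL}(\pi\Vert\mu\otimes\nu)\Big\},
\]
where $\pi$ ranges over the couplings of $\mu$ and $\nu$. We use the following classical fact (\citealp[Proposition 6]{mena2019}; \citealp[Theorems 4.2 and 4.7]{nutz2021}). Any pair $(F_0,F_1)$ of probability measures on $K$ has optimal dual potentials, almost surely unique up to additive constants. They have continuous versions $u,v$ for which the density of the optimal coupling relative to $F_0\otimes F_1$ satisfies
\begin{equation}\label{eq:schrodinger}
k(x,y)=\exp\frac{u(x)+v(y)-c(x,y)}{\varepsilon},\qquad
F_1k(x,\cdot)=F_0k(\cdot,y)=1\quad(x,y\in K).
\end{equation}
The centered potentials are $\phi_0=u-E_0u$ and $\phi_1=v-E_1v$.

\subsection{DRM-EOT as a functional}
We define the estimator for an arbitrary input pair $P=(P_0,P_1)$ of probability measures on $K$. Let $\bar P=\rho_{0n}P_0+\rho_{1n}P_1$, $\omega_{\theta,n}=\rho_{0n}+\rho_{1n}r_\theta$, and
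\[
\ell(\theta)=\rho_{1n}\theta^\top P_1Q-\bar P\log\omega_{\theta,n}.
\]
If $\ell$ has a maximizer $\widehat\theta$, set
\begin{equation}\label{eq:fit}
\widehat F_0=\frac{1}{\omega_{\widehat\theta,n}}\bar P,\qquad
\widehat F_1=\frac{r_{\widehat\theta}}{\omega_{\widehat\theta,n}}\bar P,\qquad
T_n(P)=\Psi(\widehat F_0,\widehat F_1).
\end{equation}
Otherwise set $T_n(P)=\Psi(P_0,P_1)$. The DRM-EOT estimator of \citet{ma2026} is $\widehat\Psi=T_n(P_{0n},P_{1n})$.

\section{The Efficiency Bound}
\subsection{Gradients and the projection residual}
Scores belong to the space $\mathcal H=L^2_0(F_0)\oplus L^2_0(F_1)$ of mean-zero pairs, with inner product $\langle s,s'\rangle=\rho_0E_0(s_0s_0')+\rho_1E_1(s_1s_1')$. A \emph{path} is a family $(F_{0t},F_{1t})$ of probability pairs on $K$ that passes through $(F_0,F_1)$ at $t=0$ and is differentiable in quadratic mean there. A \emph{gradient} for a model is an element of $\mathcal H$ whose inner product with the score of each path in the model is the derivative of $\Psi$ along that path. The \emph{canonical gradient} is the unique gradient in the closed linear span of those scores, and its squared norm is the efficiency bound.

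Put $g^{\rm NP}=(\phi_0/\rho_0,\phi_1/\rho_1)$ and $V_{\rm NP}=\langle g^{\rm NP},g^{\rm NP}\rangle$. Define
\begin{equation}\label{eq:residual}
\zeta=\phi_1-\frac{\rho_1}{\rho_0}\phi_0,\qquad b^\star=M^{-1}E_1(Q\zeta/\omega),\qquad e=\zeta-b^{\star\top}Q.
\end{equation}
By construction,
\begin{equation}\label{eq:normal}
E_1(Qe/\omega)=0.
\end{equation}

\subsection{Canonical gradient and variance gain}
\begin{theorem}[Efficiency bound; \citealp{ma2026}, Theorem 1]\label{th:bound}
Let Assumption~\ref{ass} hold. The canonical gradient of $\Psi$ is $g^{\rm NP}$ in the unrestricted model. In the DRM it is $g=(g_0,g_1)$, where
\begin{equation}\label{eq:gradient}
g_0=\frac{\phi_0}{\rho_0}+\frac{re}{\omega},\qquad g_1=\frac{\phi_1}{\rho_1}-\frac{\rho_0}{\rho_1}\frac e\omega .
\end{equation}
The bound $V_{\rm DRM}=\langle g,g\rangle$ satisfies
\begin{equation}\label{eq:gain}
V_{\rm NP}-V_{\rm DRM}=\frac{\rho_0}{\rho_1}E_1(e^2/\omega).
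\end{equation}
This gain is zero when $\zeta\in\spn(Q)$ $F_1$-almost surely, and positive otherwise.
\end{theorem}
The proof, in Appendix~\ref{app:B}, rests on the fact that the DRM constrains a score only through the difference $s_1-s_0$.

\section{Estimation, Inference, and Sensitivity}
\subsection{Attaining the bound}
\begin{theorem}[Attainment; \citealp{ma2026}, Theorem 2]\label{th:attain}
Under Assumption~\ref{ass},
\begin{equation}\label{eq:linear}
\sqrt n\{\widehat\Psi-\Psi(F_0,F_1)\}=\frac1{\sqrt n}\Big\{\sum_{i=1}^{n_0}g_0(X_i)+\sum_{i=1}^{n_1}g_1(Y_i)\Big\}+o_p(1)\Rightarrow N(0,V_{\rm DRM}).
\end{equation}
If the samples are instead drawn from DRM pairs $(G_{0n},G_{1n})$ with $\|G_{jn}-F_j\|_{\TV}=O(n^{-1/2})$, then
\begin{equation}\label{eq:regular}
\sqrt n\{\widehat\Psi-\Psi(G_{0n},G_{1n})\}\Rightarrow N(0,V_{\rm DRM}).
\end{equation}
In particular, DRM-EOT is regular and semiparametrically efficient.
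\end{theorem}
Efficient has its usual meaning here: regular, and asymptotically linear with the canonical gradient as influence function \citep[Section 25.3]{vandervaart1998}. Appendix~\ref{app:C} gives the proof.

\subsection{Confidence intervals}
Form $\widehat\phi_j,\widehat\omega,\widehat M,\widehat b,\widehat g_j$ by replacing $(F_0,F_1,r,\rho_0,\rho_1)$ with $(\widehat F_0,\widehat F_1,r_{\widehat\theta},\rho_{0n},\rho_{1n})$ in the definitions of $\phi_j,\omega,M,b^\star,g_j$. The analytic variance estimator is $\widehat V=\sum_j\rho_{jn}\Var_{P_{jn}}(\widehat g_j)$, taken to be zero if the fit fails or $\widehat M$ is singular. The refit bootstrap is $\widehat\Psi^*=T_n(P_{0n}^*,P_{1n}^*)$. Here $P_{jn}^*$ is the empirical measure of $n_j$ draws from $P_{jn}$, and all draws are independent given the data.

\begin{theorem}[Inference; \citealp{ma2026}, Theorem 3]\label{th:inference}
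Under Assumption~\ref{ass}, $\widehat V\to_pV_{\rm DRM}$. The law of $\sqrt n(\widehat\Psi^*-\widehat\Psi)$ given the data converges weakly in probability to $N(0,V_{\rm DRM})$. When $V_{\rm DRM}>0$, the coverage of the Wald and basic bootstrap intervals tends to the nominal level.
\end{theorem}

\subsection{Local misspecification}
\begin{corollary}[Local bias; \citealp{ma2026}, Section 5.2]\label{cor:bias}
Let Assumption~\ref{ass} hold. Fix $\eta\in\mathbb R$ and a bounded $\delta$ with $E_1\delta=0$, and draw the samples from $F_0$ and $G_{1n}=(1+\eta\delta/\sqrt n)F_1$. Then
\[
\sqrt n\{\widehat\Psi-\Psi(F_0,G_{1n})\}\Rightarrow N\big(-\eta\rho_0E_1(e\delta/\omega),\,V_{\rm DRM}\big).
\]
\end{corollary}

\section{Discussion and Limitations}
Table~\ref{tab:compare} sets the two proofs side by side. Ours needs no limit theorem beyond Chebyshev's inequality and the scalar Lindeberg theorem.

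\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs. Lemma numbers in the middle column refer to \citet{ma2026}.}\label{tab:compare}
\begin{tabular}{p{.18\linewidth}p{.45\linewidth}p{.27\linewidth}}\toprule
Task & Original proof & This paper\\\midrule
Linearize the cost & $C^s$ bounds on all potentials, an entropy bound, imported Hadamard differentiability (Lemma 1) & One coupling (Lemma~\ref{lem:cost})\\[2pt]
Find the gradient & Tangent space, orthogonal complement, projection (Lemmas 2--3) & Identity \eqref{eq:pairing}\\[2pt]
Expand the estimator & Tilt expansion, Donsker permanence, joint process limit (Lemmas 4--6), functional delta method & One signed measure (Lemma~\ref{lem:expansion})\\[2pt]
Regularity & Local asymptotic normality, contiguity, Le Cam's third lemma & Subtraction (Lemma~\ref{lem:clt})\\[2pt]
Bootstrap & Conditional process limit (Lemmas 9--10), bootstrap delta method & The same subtraction\\\bottomrule
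\end{tabular}
\end{table}

Lemma~\ref{lem:cost} uses a positive lower bound on $k$ and the Fourier representation of $\exp(-c/\varepsilon)$. It therefore does not cover unbounded support, vanishing regularization, or arbitrary bounded costs. We do not revisit the separate result of \citet[Proposition 1]{ma2026} on a vanishing target fraction, which requires the second-order term itself rather than a bound on it.

\section*{Reproducibility Statement}
All proofs are in Appendices~\ref{app:A}--\ref{app:E}. No claim depends on a computation.

\section*{AI Use Statement}
An AI system produced the arguments and the text. They have not been independently refereed or machine-checked.

\clearpage
\appendix
\numberwithin{equation}{section}
\section*{Appendices}
Appendices~\ref{app:A}--\ref{app:C} contain the whole proof of the main result. Appendix~\ref{app:A} linearizes the cost, Appendix~\ref{app:B} proves Theorem~\ref{th:bound}, and Appendix~\ref{app:C} proves Theorem~\ref{th:attain}. Appendices~\ref{app:D} and~\ref{app:E} deduce Theorem~\ref{th:inference} and Corollary~\ref{cor:bias}. Assumption~\ref{ass} is in force throughout. The constant $C$ depends only on the fixed model and may change from line to line.

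\section{A quadratic remainder for the EOT cost}\label{app:A}
Let $\gamma=N(0,\varepsilon^{-1}I_d)$. Its characteristic function at $x-y$ is $\exp\{-c(x,y)/\varepsilon\}$, so
\begin{equation}\label{eq:fourier}
k(x,y)=\int U_\xi(x)W_\xi(y)\,\gamma(d\xi),
\end{equation}
where $U_\xi(x)=\exp\{u(x)/\varepsilon+\mathrm i\xi^\top x\}$ and $W_\xi(y)=\exp\{v(y)/\varepsilon-\mathrm i\xi^\top y\}$. These functions are bounded on $K$, uniformly in $\xi$. For a finite signed measure $\sigma$ on $K$, define the seminorm
\[
\|\sigma\|_*=\Big\{\int\big(|\sigma U_\xi|^2+|\sigma W_\xi|^2\big)\,\gamma(d\xi)\Big\}^{1/2}\le C\|\sigma\|_{\TV}.
\]

\begin{lemma}[Linearization of the cost]\label{lem:cost}
For all probability measures $\mu,\nu$ on $K$, with $\Delta=\|\mu-F_0\|_*+\|\nu-F_1\|_*$,
\[
|\Psi(\mu,\nu)-\Psi(F_0,F_1)-\mu\phi_0-\nu\phi_1|\le C\Delta^2 .
\]
\end{lemma}
\begin{proof}
Write $\lambda=\mu\otimes\nu$. By \eqref{eq:schrodinger}, the row, column, and mass errors of $k$ are
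\begin{align*}
a_0(x)&:=\nu k(x,\cdot)-1=(\nu-F_1)k(x,\cdot),\\
a_1(y)&:=\mu k(\cdot,y)-1=(\mu-F_0)k(\cdot,y),\\
m&:=\lambda k-1=\{(\mu-F_0)\otimes(\nu-F_1)\}k .
\end{align*}
Inserting \eqref{eq:fourier} and applying Cauchy--Schwarz gives $\|a_j\|_\infty\le C\Delta$ and $|m|\le\Delta^2$. Since $m=\mu a_0=\nu a_1$, we also have $|m|\le C\Delta$.

A coupling with finite objective has a density $w$ relative to $\lambda$. Substituting $c=u(x)+v(y)-\varepsilon\log k$ in the objective gives
\begin{equation}\label{eq:gap}
\Psi(\mu,\nu)=\mu u+\nu v-\varepsilon m+\varepsilon\inf_w\int H(w,k)\,d\lambda,\qquad H(w,k)=w\log\frac wk-w+k,
\end{equation}
where $w$ ranges over coupling densities. The bounds $1-1/t\le\log t\le t-1$ show that $0\le H(w,k)\le(w-k)^2/k$.

Now consider
\[
w^\circ(x,y)=k(x,y)-a_0(x)-a_1(y)+m .
\]
It integrates to one against $\nu$ for each $x$ and against $\mu$ for each $y$, and $\|w^\circ-k\|_\infty\le C\Delta$. If $w^\circ\ge0$, take $w=w^\circ$. If not, then $C\Delta\ge\min k>0$, and we take $w\equiv1$. In both cases $w$ is a coupling density with $\|w-k\|_\infty\le C\Delta$, after enlarging $C$. Hence
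\begin{equation}\label{eq:gapbound}
0\le\inf_w\int H(w,k)\,d\lambda\le C\Delta^2,
\end{equation}
and so $|\Psi(\mu,\nu)-\mu u-\nu v|\le C\Delta^2$. At $(\mu,\nu)=(F_0,F_1)$ this reads $\Psi(F_0,F_1)=E_0u+E_1v$, and the lemma follows.
\end{proof}

\section{Proof of the efficiency bound}\label{app:B}
\begin{proof}[Proof of Theorem~\ref{th:bound}]
\emph{The derivative.} Along a path with score $s$, we have $\sqrt{dF_{jt}}=(1+ts_j/2)\sqrt{dF_j}+o(t)$ in $L^2$. Squaring and applying Cauchy--Schwarz gives
\begin{equation}\label{eq:tv}
\|F_{jt}-(1+ts_j)F_j\|_{\TV}=o(t).
\end{equation}
By Lemma~\ref{lem:cost}, the derivative of $\Psi$ along the path is $E_0(\phi_0s_0)+E_1(\phi_1s_1)=\langle g^{\rm NP},s\rangle$. Every bounded $s\in\mathcal H$ is the score of the path $F_{jt}\propto\exp(ts_j)F_j$. In particular $g^{\rm NP}$ is a score, so it is the unrestricted canonical gradient.

\emph{DRM scores.} If $s$ is bounded and $s_1-s_0\in\spn(Q)$, this exponential path stays in the DRM, because $Q$ contains the intercept. Conversely, take a DRM path with parameters $\theta_t$ and score $s$. Let $L_{jt}$ be the density of the absolutely continuous part of $F_{jt}$ relative to $F_j$. Then $L_{1t}=L_{0t}\,r_{\theta_t}/r$, and \eqref{eq:tv} gives $t^{-1}\log L_{jt}\to s_j$ in probability under the equivalent measures $F_0,F_1$. Thus $t^{-1}(\theta_t-\theta_0)^\top Q\to s_1-s_0$ in probability. Finite-dimensional subspaces are closed under this convergence, so $s_1-s_0\in\spn(Q)$.

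\emph{The gradient.} The intercept coordinate of \eqref{eq:normal} gives $E_jg_j=0$, so $g\in\mathcal H$. Directly from \eqref{eq:gradient} and $F_1=rF_0$,
\begin{equation}\label{eq:pairing}
g_1-g_0=\frac{b^{\star\top}Q}{\rho_1},\qquad
\langle g^{\rm NP}-g,s\rangle=\rho_0E_1\frac{e\,(s_1-s_0)}{\omega}\quad(s\in\mathcal H).
\end{equation}
The first equation shows that the bounded pair $g$ is a DRM score. By \eqref{eq:normal}, the second expression vanishes on all DRM scores, so $g$ is a gradient. It is therefore the canonical gradient.

\emph{The gain.} Take $s=g^{\rm NP}+g$ in \eqref{eq:pairing}. The left side is $V_{\rm NP}-V_{\rm DRM}$, and $s_1-s_0=(e+2b^{\star\top}Q)/\rho_1$. With \eqref{eq:normal} this yields \eqref{eq:gain}. By \eqref{eq:residual}, $e=0$ almost surely exactly when $\zeta\in\spn(Q)$.
\end{proof}

\section{Efficiency of the DRM-EOT estimator}\label{app:C}
\subsection{Small sequences}
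We suppress the index $n$ on sequences of measures. Call a sequence $\sigma$ of possibly random signed measures on $K$ \emph{small} if
\[
\sup_{\|f\|_\infty\le1}\mathbb E|\sigma f|^2=O(1/n).
\]
The supremum runs over nonrandom measurable $f$ and stands outside the expectation, so this is a moment bound for one function at a time. A nonrandom sequence with total variation $O(n^{-1/2})$ is small. So is the difference between a possibly random law and the empirical measure of $n_j$ conditionally independent draws from it, since the conditional variance is at most $1/n_j$.

Sums of small sequences are small, whatever their dependence. Multiplication by uniformly bounded nonrandom functions also preserves smallness. For small $\sigma$ and nonrandom $f_n$, Chebyshev's inequality gives
\begin{equation}\label{eq:small}
\sigma f_n=O_p(n^{-1/2}\|f_n\|_\infty),\qquad \|\sigma\|_*=O_p(n^{-1/2}),
\end{equation}
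where the second bound uses $\mathbb E\|\sigma\|_*^2=O(1/n)$, by Fubini's theorem. Both bounds survive adding to $\sigma$ a measure of total variation $O_p(n^{-1/2})$.

\subsection{Expansion of the estimator}
\begin{lemma}[Linearization of $T_n$]\label{lem:expansion}
Let $P=(P_0,P_1)$ be a sequence of probability pairs with $P_0-F_0$ and $P_1-F_1$ small. With probability tending to one, $\ell$ has a unique maximizer. Moreover $\widehat\theta-\theta_0=O_p(n^{-1/2})$, and
\begin{equation}\label{eq:expansion}
T_n(P)=\Psi(F_0,F_1)+\rho_0P_0g_0+\rho_1P_1g_1+o_p(n^{-1/2}).
\end{equation}
\end{lemma}
\begin{proof}
\emph{Exact identities.} Define the signed measure $D_\theta=\omega_{\theta,n}^{-1}(r_\theta P_0-P_1)$. Multiplying through by $\omega_{\theta,n}$ verifies that
\begin{equation}\label{eq:D}
\frac1{\omega_{\theta,n}}\bar P=P_0-\rho_{1n}D_\theta,\qquad \frac{r_\theta}{\omega_{\theta,n}}\bar P=P_1+\rho_{0n}D_\theta .
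\end{equation}
For bounded $f$, differentiation in $\theta$ gives
\[
\nabla\ell(\theta)=-\rho_{0n}\rho_{1n}D_\theta Q,\qquad \nabla(D_\theta f)=\bar P\big(r_\theta Qf/\omega_{\theta,n}^2\big).
\]
Hence $\ell$ is concave, and its maximizers are the solutions of $D_\theta Q=0$. At a solution $D_\theta1=0$, so the fitted measures have mass one. Because $rF_0=F_1$, the sequence $rP_0-P_1=r(P_0-F_0)-(P_1-F_1)$ is small, and so is $D_{\theta_0}$.

\emph{Rate of the tilt.} On the ball $\|\theta-\theta_0\|\le n^{-1/4}$, the weight $r_\theta/\omega_{\theta,n}^2$ tends to $r/\omega^2$, uniformly in $\theta$ and on $K$. Also $\bar Pf\to_pE_0(\omega f)$ for each bounded $f$. For each such $f$, it follows that $\nabla(D_\theta f)=E_1(Qf/\omega)+o_p(1)$ uniformly on the ball. The limit is $M$ for $f=Q$, and it is zero for $f=e$ by \eqref{eq:normal}. Thus, uniformly over $\|h\|\le n^{-1/4}$,
\begin{equation}\label{eq:taylor}
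D_{\theta_0+h}Q=D_{\theta_0}Q+Mh+o_p(1)\|h\|,\qquad D_{\theta_0+h}e=D_{\theta_0}e+o_p(1)\|h\|.
\end{equation}
Here $D_{\theta_0}Q=O_p(n^{-1/2})$ and $M$ is positive definite. With probability tending to one, $h^\top D_{\theta_0+h}Q$ is therefore positive on the whole sphere $\|h\|=n^{-1/4}$. Then $\ell$ decreases outward across the sphere, so its maximum over the ball is attained at an interior critical point $\widehat\theta$. The Hessian there is $-\rho_{0n}\rho_{1n}\{M+o_p(1)\}$, so by concavity $\widehat\theta$ is the unique global maximizer. Setting $h=\widehat\theta-\theta_0$ in the first part of \eqref{eq:taylor} gives $\widehat\theta-\theta_0=O_p(n^{-1/2})$.

\emph{The linear term.} The weights $1/\omega_{\theta,n}$ and $r_\theta/\omega_{\theta,n}$ are uniformly Lipschitz in $\theta$ on the ball, so $\|D_{\widehat\theta}-D_{\theta_0}\|_{\TV}=O_p(n^{-1/2})$. Consequently $D_{\widehat\theta}$ satisfies \eqref{eq:small}, and by \eqref{eq:D} so does $\widehat F_j-F_j$. Lemma~\ref{lem:cost} and \eqref{eq:D} now give
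\begin{align*}
T_n(P)-\Psi(F_0,F_1)&=P_0\phi_0+P_1\phi_1+D_{\widehat\theta}(\rho_{0n}\phi_1-\rho_{1n}\phi_0)+O_p(n^{-1})\\
&=P_0\phi_0+P_1\phi_1+\rho_0D_{\widehat\theta}\zeta+o_p(n^{-1/2}),
\end{align*}
since $\rho_{0n}\phi_1-\rho_{1n}\phi_0\to\rho_0\zeta$ uniformly. Finally,
\[
D_{\widehat\theta}\zeta=D_{\widehat\theta}e=D_{\theta_0}e+o_p(n^{-1/2})=P_0(re/\omega)-P_1(e/\omega)+o_p(n^{-1/2}).
\]
The first equality is the score equation $D_{\widehat\theta}Q=0$. The second is \eqref{eq:taylor}. The third is \eqref{eq:small} with $\sigma=rP_0-P_1$ and $f_n=e/\omega_{\theta_0,n}-e/\omega$, which tends to zero uniformly. Comparing with \eqref{eq:gradient} proves \eqref{eq:expansion}.
\end{proof}

\subsection{Asymptotic normality and regularity}
\begin{lemma}[Sampling from a nearby pair]\label{lem:clt}
Let $G=(G_0,G_1)$ be a possibly random sequence of probability pairs with each $G_j-F_j$ small. Given $G$, let $P_0,P_1$ be the empirical measures of independent i.i.d.\ samples of sizes $n_0,n_1$ from $G_0,G_1$. Then
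\begin{equation}\label{eq:difference}
\sqrt n\{T_n(P)-T_n(G)\}=\sqrt n\sum_{j}\rho_{jn}(P_j-G_j)g_j+o_p(1).
\end{equation}
The law of the left side given $G$ converges weakly in probability to $N(0,V_{\rm DRM})$.
\end{lemma}
\begin{proof}
The sequences $P_j-G_j$ are small, hence so are $P_j-F_j$. Apply Lemma~\ref{lem:expansion} to $P$ and to $G$, and subtract. Since $(P_j-G_j)g_j=O_p(n^{-1/2})$, we may replace $\rho_j$ by $\rho_{jn}$. This gives \eqref{eq:difference}.

Given $G$, the leading term is a sum of independent centered variables, each bounded by $C/\sqrt n$. Its variance is $\sum_j\rho_{jn}\Var_{G_j}(g_j)$, which tends to $V_{\rm DRM}$ in probability by \eqref{eq:small}. Lindeberg's theorem, applied along almost surely convergent subsequences, gives the conditional limit. By Markov's inequality, the $o_p(1)$ remainder is also conditionally negligible in probability.
\end{proof}

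\begin{proof}[Proof of Theorem~\ref{th:attain}]
Let $G=(G_{0n},G_{1n})$ be a DRM sequence as in the theorem, with parameters $\theta_n$. For the input $G$ we have $D_{\theta_n}=0$, so $\theta_n$ maximizes $\ell$. By Lemma~\ref{lem:expansion} it is the only maximizer for large $n$. Then \eqref{eq:D} shows that the fitted pair is $G$ itself, and
\[
T_n(G)=\Psi(G_{0n},G_{1n}).
\]
Lemma~\ref{lem:clt} now gives \eqref{eq:regular}, and the choice $G=(F_0,F_1)$ gives \eqref{eq:linear}. By \eqref{eq:tv}, any DRM path evaluated at $t=O(n^{-1/2})$ is such a sequence, so $\widehat\Psi$ is regular. Its influence function is the canonical gradient by Theorem~\ref{th:bound}, so it is efficient.
\end{proof}

\section{Bootstrap and variance estimation}\label{app:D}
The estimator $\widehat V$ is built from the fitted potentials, so this is the one place where they must be examined. The gap bound \eqref{eq:gapbound} already controls them. The step from the gap to the potentials follows \citet[Section 4.1]{rigollet2025}, and the entropy form of the gap also appears in \citet[Section 4.2]{minimax2026}.

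\begin{proof}[Proof of Theorem~\ref{th:inference}]
The bootstrap limit is Lemma~\ref{lem:clt} with $G=(P_{0n},P_{1n})$.

For the variance, take the input $P=(P_{0n},P_{1n})$ and work on the event that the fit succeeds. Let $\widehat u,\widehat v,\widehat k$ be given by \eqref{eq:schrodinger} for $(\widehat F_0,\widehat F_1)$, and put $\lambda=\widehat F_0\otimes\widehat F_1$. With $\kappa=\exp(-2\max_{K\times K}c/\varepsilon)$, the form of $\widehat k$ gives
\[
\widehat k(x,y)\widehat k(x',y')\ge\kappa\,\widehat k(x,y')\widehat k(x',y).
\]
Integrating $(x',y')$ against $\lambda$ shows that $\widehat k\ge\kappa$. In the same way $k\ge\kappa$. Taylor's formula for the exponential between $\log\widehat k$ and $\log k$ then gives $H(\widehat k,k)\ge\frac\kappa2\log^2(\widehat k/k)$. The density $\widehat k$ attains the infimum in \eqref{eq:gap}, and the proof of Lemma~\ref{lem:expansion} showed that $\widehat F_j-F_j$ satisfies \eqref{eq:small}. So \eqref{eq:gapbound} yields
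\[
\Var_{\widehat F_0}(\widehat u-u)+\Var_{\widehat F_1}(\widehat v-v)=\varepsilon^2\Var_\lambda\{\log(\widehat k/k)\}=O_p(n^{-1}).
\]
The means $\widehat F_j(\widehat\phi_j-\phi_j)=-\widehat F_j\phi_j$ are $o_p(1)$. Hence $\widehat F_j(\widehat\phi_j-\phi_j)^2\to_p0$.

Since $\widehat\theta\to_p\theta_0$, we have $r_{\widehat\theta}\to r$ and $\widehat\omega\to\omega$ uniformly, in probability. By \eqref{eq:fit}, the measures $\widehat F_0,\widehat F_1,\bar P$ are then within a fixed factor of one another with probability tending to one. Thus $\|\widehat\phi_j-\phi_j\|_{L^2(\bar P)}\to_p0$. Together with $\widehat F_1f\to_pE_1f$ for bounded $f$, this gives in turn $\widehat M\to_pM$, $\widehat b\to_pb^\star$, and $\|\widehat g_j-g_j\|_{L^2(\bar P)}\to_p0$. As $\rho_{jn}P_{jn}\le\bar P$,
\[
\widehat V=\sum_j\rho_{jn}\Var_{P_{jn}}(g_j)+o_p(1)\to_pV_{\rm DRM}.
\]

If $V_{\rm DRM}>0$, the limit law has a continuous, strictly increasing distribution function. The bootstrap quantiles therefore converge in probability to its quantiles. Both coverage claims follow from \eqref{eq:linear} and Slutsky's lemma.
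\end{proof}

\section{Mean shift under local misspecification}\label{app:E}
\begin{proof}[Proof of Corollary~\ref{cor:bias}]
Take $G=(F_0,G_{1n})$. Lemma~\ref{lem:clt} gives $\sqrt n\{\widehat\Psi-T_n(G)\}\Rightarrow N(0,V_{\rm DRM})$. Expanding $T_n(G)$ by Lemma~\ref{lem:expansion} and $\Psi(F_0,G_{1n})$ by Lemma~\ref{lem:cost} gives
\[
\sqrt n\{T_n(G)-\Psi(F_0,G_{1n})\}\to\eta E_1\{(\rho_1g_1-\phi_1)\delta\}=-\eta\rho_0E_1(e\delta/\omega).
\]
Adding the two limits proves the corollary.
\end{proof}

\end{document}
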